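# A Deterministic Primal-Dual Algorithm with Ratio (2 + o(1)) ln m ln n for the Online Weighted Set Multi-cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online weighted set multi-cover problem, a system of $m$ weighted sets on $n$ elements is known in advance. Elements arrive with coverage requirements, and each must be covered at once by the required number of distinct sets. Chen, Li, Qi, Liu and Tang gave a randomized algorithm with ratio $8(1+\ln m)\ln n$ and asked for a deterministic algorithm.

We give a deterministic $O(\log m\log n)$-competitive algorithm for arbitrary costs and requirements, with no claim of polynomial running time. As $m,n\to\infty$, its ratio is at most $(2+o(1))\ln m\ln n$, and at most $(1+o(1))\ln m\ln n$ for unit costs. These bounds hold against the fractional optimum. In polynomial time we obtain leading constant 1 for all costs, deterministically when the requirements are $o(\ln n)$, and with randomization against an oblivious adversary in general. The constant 1 is optimal against the fractional optimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is also optimal for polynomial-time algorithms against the integral optimum.

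## 1 Introduction

An instance of the *weighted set multi-cover problem* consists of a ground set $\mathcal U$ of $n$ elements, a family $\mathcal S$ of $m$ nonempty sets with costs $c(S)>0$, and a requirement for each element. We seek a cheapest subfamily in which every element lies in the required number of sets. Let $d\le m$ be an upper bound on the number of sets containing any one element, so that $m\le nd$. One may always take $d=m$. We assume $d,n\ge3$, and $o(1)$ refers to $\min(d,n)\to\infty$.

In the *online* problem, $(\mathcal U,\mathcal S,c)$ is known and feasible requests $(e,r)$ arrive one at a time. The algorithm must then own at least $r$ distinct sets containing $e$, and purchases are final. The requirements need not be known in advance, and an element may return with a larger requirement.

Let $ALG$ be the cost of the algorithm, $OPT$ the offline optimum, and $LP\le OPT$ the optimum of the linear relaxation. An algorithm is *$\rho$-competitive* if $ALG\le\rho\,OPT$ on every request sequence, in expectation if it is randomized. All our upper bounds hold with $LP$ in place of $OPT$.

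For online set cover, where every requirement is 1, Alon et al. [1] gave a deterministic $O(\log m\log n)$-competitive algorithm. They also proved a deterministic lower bound of $\Omega(\log m\log n/(\log\log m+\log\log n))$ for a wide range of parameters. Levin [13] recently proved such a bound for randomized algorithms, with the set system revealed online. Feige and Korman (see [11]) proved $\Omega(\log m\log n)$ for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The online primal-dual method of Buchbinder and Naor [5] extends to covering programs with upper bounds on the variables [10]. For multi-cover, Kuhnle et al. [12] obtained the randomized ratio $12\log m\log n$ with unit costs. Chen et al. [6] obtained $8(1+\ln m)\ln n$ with general costs, for requirements $O(n)$ and with feasibility holding with high probability. The best leading constant we know of is in the earlier work of Berman and DasGupta [4]. Their randomized ratio is $\log_2d\,\ln s\approx1.44\ln d\ln s$ plus lower-order terms, where $s\le n$ is the largest set size, and they need no advance knowledge of the sets.

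The closest deterministic result is due to Alon, Azar and Gutner [2]. Their algorithm has ratio $O(\log m\log n)$ for fixed $\varepsilon>0$, but it supplies only $(1-\varepsilon)r$ of the $r$ required sets. They observe that the derandomization of [1] does not seem to apply to the exact problem, and [6] poses the deterministic problem as open.

In this paper we prove the following.

- There is a deterministic algorithm that meets every requirement and has ratio $O(\log d\log n)$. More precisely, its ratio is at most
$$\Big(1+\frac{\ln\ln m}{\ln\ln d+\ln\ln n}+o(1)\Big)\ln d\ln n\le(2+o(1))\ln d\ln n.$$
The leading constant is 1 if $c_{\max}/c_{\min}=o(\ln d\ln n)$. We do not claim polynomial running time for this algorithm (Theorem 1).
- A polynomial-time randomized algorithm achieves the same bounds with high probability against an adaptive adversary, and leading constant 1 against an oblivious one. For requirements $o(\ln n)$, constant 1 is achieved deterministically in polynomial time (Theorem 2).
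- No algorithm has a leading constant below 1 against $LP$. No polynomial-time algorithm has one against $OPT$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

The difficulty is that an adversary who sees our purchases can cancel them by raising requirements. A potential with one term per element, as in [1], then credits a single purchase too many times. Our potential has terms for random *groups* of possible future requests, and credits each purchase at most once per group. Each cost scale needs its own group size. A nested sequence of entropy projections lets all scales share one entropy budget, so no factor is lost for the number of scales.

Several tools are borrowed. The exponential update follows [3, 6], and the random purchase rule is close to that of [4]. We also use the change-of-measure inequality of [9], the Pythagorean inequality of [7], and the idea of repeatedly projecting onto violated constraints, as in totally corrective boosting [16].

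## 2 A Primal-Dual Framework for the Online Weighted Set Multi-cover Problem

Let $r_e$ be the largest requirement requested for $e$, or 0 if there is none. Write $y(S)=\sum_{e\in S}y_e$ and call it the *load* of $S$. The relaxation and its dual are

$$\min\sum_Sc(S)x_S\quad\text{subject to}\quad\sum_{S\ni e}x_S\ge r_e,\quad0\le x_S\le1,$$

$$\max\sum_er_ey_e-\sum_Sz_S\quad\text{subject to}\quad y(S)-z_S\le c(S),\quad y,z\ge0.$$

Fix $\delta$ such that $1/\delta\ge20$ is an integer. Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta$. Put

$$I=\Big\lceil\frac{\ln d}{\ln(1+\delta)}\Big\rceil,\qquad I_0=\lceil\delta I\rceil,\qquad L=\delta(I_0+I)=(1+O(\delta))\ln d,$$

and $q_i=(1+\delta)^{i-I}$ for $0\le i\le I$. Thus $q_0\le1/d$ and $q_I=1$. The framework makes *offers*, which are answered by a rule specified later.

> **Algorithm 2.1: The primal-dual framework.**
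>
> 1. Start with $\mathcal C=\emptyset$ and $y=z=0$.
> 2. On a request $(e,r)$, while fewer than $r$ sets of $\mathcal C$ contain $e$:
>    - Increase $y_e$, and every $z_S$ with $e\in S\in\mathcal C$, at unit rate.
>    - When the load of a set $S\notin\mathcal C$ reaches $(I_0+i)\delta c(S)$ for some $0\le i\le I$, pause and offer $S$ with *rate* $q_i$. Process all simultaneous offers, in a fixed order.
>    - If the offer is accepted, add $S$ to $\mathcal C$. An offer of rate 1 must be accepted.

Every request is satisfied, there are at most $m(I+1)$ offers, and $y(S)-z_S\le Lc(S)$ always holds.

*Time* means the current value of $\sum_ey_e$. Consider a run with at least one request, and let $T$ be its final time. Let $\mathcal B$ be the family of sets that were offered, and let $\alpha$ be their largest cost. Fix an optimal fractional solution $x$ and put $\mathcal H=\{S:x_S>1/2\}$.

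**Lemma 1.** *Under any rule,*
$$T\le L\cdot LP,\qquad\sum_{S\notin\mathcal H}z_S\le2L\cdot LP,\qquad c(\mathcal H)\le2LP,$$
$$\alpha\le2LP/\delta,\qquad c(\mathcal B)\le2d\cdot LP/\delta,\qquad T\le Lm\alpha.$$

*Proof.* While $y_e$ increases, $1+|\{S\in\mathcal C:e\in S\}|\le\sum_{S\ni e}x_S$. Integration gives
$$T+\sum_Sz_S\le\sum_Sx_Sy(S)\le\sum_Sx_Sz_S+L\cdot LP.$$
This proves the first two bounds, and the third is immediate. Every $S\in\mathcal B$ has $y(S)\ge I_0\delta c(S)\ge\delta Lc(S)/2$. The next two bounds follow from $y(S)\le T$ and $\sum_Sy(S)\le dT$. The last follows from $LP\le ALG\le m\alpha$. □

For an offer $o$, let $S_o$ be its set and $q_o$ its rate. Let $\chi_o\in\{0,1\}$ indicate acceptance, and let $w_o$ be the load that $S_o$ gains after the offer. An accepted offer has $w_o=z_{S_o}$. Let $P_S$ be the total rate of the offers of $S$. Finally, put
$$h_\kappa(t)=\kappa(1-\exp(-t/\kappa)).$$
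On $t\ge0$ this function is increasing and 1-Lipschitz, and $t-t^2/(2\kappa)\le h_\kappa(t)\le\min(t,\kappa)$.

**Lemma 2.** *Let $S\in\mathcal B$, $c=c(S)$ and $\kappa\ge c/\delta$. For each offer $o$ of $S$, let $\hat w_o\ge0$ satisfy $\hat w_o\ge(1-\delta)w_o-2\delta c$. Then*
$$(1-\delta)\sum_{o:S_o=S}q_oh_\kappa(\hat w_o)\ge(1-6\delta)cP_S-\frac{c}{\delta^2d}.$$

*Proof.* Number the offers of $S$ backwards by $k=0,\dots,N-1$. Offer $k$ has rate $p_k=p_0(1+\delta)^{-k}$ and $w_o\ge k\delta c$. Hence $h_\kappa(\hat w_o)\ge c\,g(k\delta)$, where
$$g(t)=t-\delta t^2/2-\delta t-2\delta\le1/(2\delta).$$
Extend $p_k$ to all $k\ge0$. Under the distribution proportional to $p_k$, the variable $k\delta$ has mean 1 and second moment $2+\delta$. So $g(k\delta)$ has mean at least $1-5\delta$. Also $\sum_{k\ge N}p_k=q_0/\delta\le1/(\delta d)$. Therefore
$$\sum_{k<N}p_kg(k\delta)\ge(1-5\delta)P_S-\frac1{2\delta^2d}.$$
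Multiplying by $(1-\delta)c$ proves the lemma. □

**Tests.** A *test* is a positive function of the history of offers and answers. It starts at 1, changes only when an offer is answered, and keeps its expected value if that offer is accepted with probability $q_o$. A convex combination of tests is a test. We use two basic kinds.

For a fixed collection $W$ of (set, time) pairs, let
$$Z_W=\prod_{o\in W}\frac{\delta^{\chi_o}}{1-(1-\delta)q_o},$$
where the product is over the offers so far whose set and time form a pair in $W$. Since $\ln(1/\delta)\le1/\delta$,
$$\ln Z_W\ge\sum_{o\in W}\xi_o,\qquad\text{where }\xi_o=(1-\delta)q_o-\chi_o/\delta.\tag{1}$$

For a fixed family $\mathcal G$ of sets of cost at most $\beta$, let
$$Y_{\mathcal G,\beta}=\prod_{o:S_o\in\mathcal G}\frac{(1+\delta c(S_o)/\beta)^{\chi_o}}{1+\delta q_oc(S_o)/\beta}.$$
Since $(1-\delta)t\le\ln(1+t)\le t$ on $[0,\delta]$,
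$$(1-\delta)\,c(\mathcal C\cap\mathcal G)\le\sum_{S\in\mathcal G}c(S)P_S+\frac\beta\delta\ln Y_{\mathcal G,\beta}.\tag{2}$$

Given a convex combination $\Phi$ of tests, let $\Lambda\ge0$ be the logarithm of its largest value during the run. A test of weight $\omega$ in $\Phi$ always has logarithm at most $\ln(1/\omega)+\Lambda$.

## 3 Deterministic Algorithm for the Online Weighted Set Multi-cover Problem

We first construct a potential that depends only on $(\mathcal U,\mathcal S,c)$, $d$ and $\delta$.

**Frames.** A *frame* is a pair $(\beta,K)$, where $\beta$ is the cost of some set and $K$ is an integer with $1\le K\le\lceil Lm^2/\delta\rceil$. It determines the following objects.

- Time is cut into slots of length $\eta=\delta\beta/m$, and $\Omega=\mathcal U\times\{1,\dots,K\}$.
- The *ranges* are $Q(S,k)=S\times\{k+1,\dots,K\}\subseteq\Omega$. They are empty for $k\ge K$.
- A set is *large* if $\beta/m\le c(S)\le\beta$. For $0\le j\le J=\lfloor\log_2m\rfloor$, *class* $j$ consists of the large sets with $2^{-j-1}\beta<c(S)\le2^{-j}\beta$.
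- The *window* $[u,v]$, for $0\le u\le v\le J$, is the union of classes $u,\dots,v$.

**Models.** For nonnegative vectors on $\Omega$, let
$$D(\nu\|\pi)=\sum_\Omega\Big(\nu\ln\frac\nu\pi-\nu+\pi\Big),$$
and let $\nu(Q)$ be the sum of $\nu$ over $Q$. Let $\pi_0$ be the constant vector $\eta/n$, and put $\zeta=\delta\eta/4$. A *constraint* is a condition
$$p^2\zeta\le\nu(Q(S,k))\le(p+1)^2\zeta$$
with $S\in\mathcal S$ and integers $0\le k\le K$, $0\le p\le4K/\delta$. The *model* of a feasible list of distinct constraints is the unique minimizer of $D(\nu\|\pi_0)$ subject to them. The empty list has model $\pi_0$.

If $\nu$ is the model of a list and $\nu'$ satisfies that list, then
$$D(\nu'\|\nu)\le D(\nu'\|\pi_0)-D(\nu\|\pi_0).\tag{3}$$
Indeed, the derivative of $D(\cdot\|\pi_0)$ at $\nu$ towards $\nu'$ is nonnegative. This forces $\operatorname{supp}\nu'\subseteq\operatorname{supp}\nu$ and $\sum(\nu'-\nu)\ln(\nu/\pi_0)\ge0$, which is (3).

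Also, $s\ln(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. Together with the Euclidean triangle inequality, this gives, for every $Q\subseteq\Omega$,
$$D(\nu'\|\nu)\ge\big(\sqrt{\nu'(Q)}-\sqrt{\nu(Q)}\big)^2.\tag{4}$$

**The potential.** Take a frame, a window $[u,v]$, and a feasible list of $\ell$ distinct constraints with model $\pi$. Put $\kappa_u=2^{-u}\beta/\delta$. Let $X$ be a vector of independent Poisson variables on $\Omega$ with means $\pi/\kappa_u$, and define
$$W(X)=\{(S,t):S\text{ lies in the window and }X(Q(S,\lceil t/\eta\rceil))>0\}.$$
The associated *window test* is $\mathbb E_XZ_{W(X)}$. It is a finite convex combination of tests, since only the support of $X$ matters.

Let $M=(m/\delta)^{O(1)}$ bound the number of frames, the number of windows, and the number of constraints in any frame. Put $\lambda=\ln(2M)=O(\ln(m/\delta))$. The potential $\Phi$ is the following convex combination.

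- Each window test has weight $(2M)^{-\ell-2}$. These weights total at most $1/2$.
- For each cost $\beta$, the test $Y_{\mathcal G,\beta}$, with $\mathcal G$ the family of large sets, has weight $1/(2m)$.
- The remaining weight goes to the constant test 1.

> **Algorithm 3.1: The deterministic algorithm.**
>
> 1. Run Algorithm 2.1.
> 2. Accept every offer of rate 1.
> 3. For any other offer, give the answer that makes $\Phi$ smaller, rejecting on a tie.

**Theorem 1.** *With a suitable choice of $\delta$, Algorithm 3.1 meets all requirements and satisfies $ALG\le\rho\cdot LP$ on every request sequence, where $\rho=O(\log d\log n)$ and*
$$\rho\le(1+\gamma+o(1))\ln d\ln n,\qquad\gamma=\frac{\ln\ln m}{\ln\ln d+\ln\ln n}.$$
*Here $\gamma\le1$ whenever $d,n\ge8$. If $c_{\max}/c_{\min}=o(\ln d\ln n)$, then $\gamma$ can be replaced by 0.*

*Proof.* Since $\Phi$ is a test, it never increases under Algorithm 3.1, so $\Lambda=0$. For use in Section 4, we analyze an arbitrary rule and keep $\Lambda$ in the bounds.

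Fix a run and take the frame with $\beta=\alpha$ and $K=\lceil T/\eta\rceil$, which Lemma 1 permits. Let $\mu(e,k)$ be the increase of $y_e$ during the slot $((k-1)\eta,k\eta]$. Since $\mu(e,k)\le\eta$,
$$D(\mu\|\pi_0)\le T\ln n+\eta\le(L\ln n+1)LP.\tag{5}$$
For an offer $o$ made at time $t$, put $Q_o=Q(S_o,\lceil t/\eta\rceil)$. If $S_o$ is large, then $\eta\le\delta c(S_o)$, so
$$w_o-\delta c(S_o)\le\mu(Q_o)\le w_o.\tag{6}$$

Let $\Gamma\ge1$ be a parameter. For each large set $S\in\mathcal B$ define
$$A_S=(1-6\delta)c(S)P_S-\frac{c(S)}{\delta^2d}-2\delta c(S)\mathbf 1[S\in\mathcal C]-\begin{cases}2z_S/\delta,&S\notin\mathcal H,\\ \Gamma c(S)/\delta^2,&S\in\mathcal H.\end{cases}$$
Put $A_S=0$ for all other sets. We prove three claims and then combine them.

**Claim 1.** *We have* $(1-9\delta)ALG\le\sum_SA_S+\big(2\Gamma/\delta^2+O_\delta(\ln m+\Lambda)\big)LP$.

The purchased sets that are not large cost at most $\alpha$ in total. Hence (2) gives
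$$\sum_{S\text{ large}}c(S)P_S\ge(1-\delta)(ALG-\alpha)-\frac\alpha\delta(\ln(2m)+\Lambda).$$
By Lemma 1, the subtracted terms in $\sum_SA_S$ total at most
$$2\delta\,ALG+(2/\delta^3+4L/\delta+2\Gamma/\delta^2)LP.$$
The claim follows from $\alpha\le2LP/\delta$ and $L=O(\ln m)$.

**Claim 2.** *There are nested lists, all satisfied by $\mu$, whose models $\nu_0,\dots,\nu_J$ have the following properties. Put $\nu_j=\pi_0$ for $j<0$ and $\Delta_j=D(\nu_j\|\pi_0)-D(\nu_{j-1}\|\pi_0)\ge0$.*

*(i) For every $S$ of class at most $j$ and every $Q=Q(S,k)$, we have $|\sqrt{\nu_j(Q)}-\sqrt{\mu(Q)}|\le\delta\sqrt{c(S)}$.*

*(ii) List $j$ has $\ell_j\le8\cdot2^j\Delta_j/(\delta^2\alpha)$ new constraints.*

*(iii) $\sum_j\Delta_j\le(L\ln n+1)LP$.*

Start with the empty list and proceed in stages $j=0,\dots,J$. While the current model $\nu$ violates (i) for some $Q=Q(S,k)$, append the constraint on $Q$ with $p=\lfloor\sqrt{\mu(Q)/\zeta}\rfloor$. This is an allowed value, since $\mu(Q)/\zeta\le4K/\delta$, and $\mu$ satisfies the constraint. The new model $\nu'$ has
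$$|\sqrt{\nu'(Q)}-\sqrt{\mu(Q)}|\le\sqrt\zeta\le\tfrac12\delta\sqrt{c(S)}.$$
In particular, the constraint was not already in the list. By (3) and (4),
$$D(\nu'\|\pi_0)-D(\nu\|\pi_0)\ge\delta^2c(S)/4\ge\delta^22^{-j}\alpha/8.$$
Every model in this process has divergence from $\pi_0$ at most $D(\mu\|\pi_0)$. So each stage ends, (i) and (ii) hold, and (5) gives (iii).

**Claim 3.** *Suppose $2^{-u}\alpha\le\Gamma c(S)$ for all $S$ in the window $[u,v]$. Then, for every integer $s<u$,*
$$\sum_{S\text{ in }[u,v]}A_S\le\sum_{s<j\le v}\Delta_j+\frac{8\lambda}{\delta^3}\sum_{0\le j\le s}2^{j-u}\Delta_j+\kappa_u(2\lambda+\Lambda).$$

Write $\kappa=\kappa_u$, and let $Z$ be the final value of the window test for the list of $\nu_s$. For distributions $P,P'$ and a positive function $F$, Jensen's inequality gives
$$\ln\mathbb E_PF\ge\mathbb E_{P'}\ln F-\mathrm{KL}(P'\|P).$$
Apply this to the Poisson vectors with means $\nu_s/\kappa$ and $\nu_v/\kappa$, respectively. The relative entropy is $D(\nu_v\|\nu_s)/\kappa$. Under $P'$, the event $X(Q_o)>0$ has probability $h_\kappa(\nu_v(Q_o))/\kappa$. The run is fixed here, so it does not matter that $\nu_v$ depends on it. By (1),
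$$\sum_{o:S_o\text{ in }[u,v]}h_\kappa(\nu_v(Q_o))\,\xi_o\le D(\nu_v\|\nu_s)+\kappa\ln Z.\tag{7}$$

On the right, (3) gives $D(\nu_v\|\nu_s)\le\sum_{s<j\le v}\Delta_j$. The weight of the test gives $\ln Z\le(2+\sum_{0\le j\le s}\ell_j)\lambda+\Lambda$. By Claim 2(ii), the right side of (7) is at most the right side of the claim.

On the left, fix an offered set $S$ in the window and write $c=c(S)$. Claim 2(i) and (6) give
$$\nu_v(Q_o)\ge\mu(Q_o)-2\delta\sqrt{c\,\mu(Q_o)}\ge(1-\delta)\mu(Q_o)-\delta c\ge(1-\delta)w_o-2\delta c.$$
Since $\kappa\ge c/\delta$, Lemma 2 shows that the parts $(1-\delta)q_o$ of $\xi_o$ contribute at least $(1-6\delta)cP_S-c/(\delta^2d)$.

At most one offer of $S$ is accepted. For this offer, Claim 2(i) and (6) give
$$h_\kappa(\nu_v(Q_o))\le\min\{2\mu(Q_o)+2\delta^2c,\ \kappa\}\le\min\{2z_S+2\delta^2c,\ \Gamma c/\delta\}.$$
Use the first bound if $S\notin\mathcal H$ and the second if $S\in\mathcal H$. Then $S$ contributes at least $A_S$ to the left side of (7), which proves the claim.

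**Costs of bounded spread.** Take $\Gamma=c_{\max}/c_{\min}$, the single window $[0,J]$, and $s=-1$. The three claims give
$$(1-9\delta)ALG\le\big(L\ln n+O_\delta(\Gamma+\ln m+\Lambda)\big)LP.\tag{8}$$

**General costs.** Put
$$a=\max\{1,\lfloor\log_2(\delta^3\ln d\ln n)\rfloor\},\qquad b=\lceil\log_2(8\lambda/\delta^4)\rceil,\qquad\Gamma=2^a.$$
For each integer $i$ with $1-a\le i\le J$, apply Claim 3 to $[u,v]=[i,i+a-1]\cap[0,J]$ with $s=u-b-1$. Its hypothesis holds because the window has at most $a$ classes. Add these inequalities and observe the following.

- Each $A_S$ occurs exactly $a$ times.
- Each $\Delta_j$ occurs at most $a+b$ times in the first sums.
- The second terms total at most $(8\lambda/\delta^3)2^{-b}\sum_j\Delta_j\le\delta\sum_j\Delta_j$.
- The numbers $\kappa_u$ total at most $(a+1)\alpha/\delta$.

Dividing by $a$ gives
$$\sum_SA_S\le\Big(1+\frac ba+\delta\Big)(L\ln n+1)LP+O_\delta(\ln m+\Lambda)LP.$$
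We have $b\le\log_2\ln m+O_\delta(1)$ and $2\Gamma/\delta^2\le2\delta\ln d\ln n+4/\delta^2$. So Claim 1 yields
$$ALG\le\Big((1+O(\delta))\Big(1+\frac ba\Big)\ln d\ln n+O_\delta(\ln m+\Lambda)\Big)LP.\tag{9}$$

Now put $\Lambda=0$. Recall that $\ln m\le\ln d+\ln n$, and note that $a\ge\log_2(\ln d\ln n)-O_\delta(1)$. Hence $b/a=O_\delta(1)$, and $\delta=1/20$ gives $\rho=O(\log d\log n)$.

For fixed $\delta$ we also have $b/a\le\gamma+o(1)$ and $\ln m=o(\ln d\ln n)$. Letting $\delta$ tend to 0 sufficiently slowly in (9) and (8) gives the two asymptotic bounds. Finally, $\ln d+\ln n\le\ln d\ln n$ for $d,n\ge8$, so $\gamma\le1$ in that range. □

## 4 Polynomial-Time Algorithms for the Online Weighted Set Multi-cover Problem

In this section the costs are rational. The first algorithm never evaluates a potential.

> **Algorithm 4.1: The randomized algorithm.**
>
> Run Algorithm 2.1 and accept each offer $o$ with probability $q_o$, using a fresh coin.

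**Theorem 2.** *With a suitable choice of $\delta$, the following hold.*

*(a) Even if the requests depend on its earlier decisions, Algorithm 4.1 satisfies the bounds of Theorem 1 with probability at least $1-1/n$.*

*(b) On every fixed request sequence, its expected cost is at most $(1+o(1))\ln d\ln n\cdot LP$.*

*(c) If all requirements are at most a given $R=o(\ln n)$, a deterministic polynomial-time algorithm has cost at most $(1+o(1))\ln d\ln n\cdot LP$.*

*Proof.* Under Algorithm 4.1, every test is a nonnegative martingale, also against an adaptive adversary. Doob's maximal inequality gives $\Pr[\Lambda\ge t]\le\exp(-t)$, and hence $\mathbb E\Lambda\le1$. Part (a) follows from (8) and (9) with $\Lambda\le\ln n$.

For the other parts, fix a family $\mathcal G\subseteq\mathcal S$ before the run and use a smaller potential. Give weight $1/(2n)$ to each test $Z_{W_e}$, where $W_e$ consists of all pairs $(S,t)$ with $e\in S\in\mathcal G$. For each cost $\beta$, give weight $1/(2m)$ to $Y_{\{S\in\mathcal G:c(S)\le\beta\},\beta}$. Put the remaining weight on the constant 1.

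While $y_e$ increases, (1) shows that the sum of $\xi_o$ over the earlier offers in $W_e$ is at most $\ln(2n)+\Lambda$. Integration over time gives
$$\sum_{o:S_o\in\mathcal G}w_o\xi_o\le T(\ln(2n)+\Lambda).$$
Apply Lemma 2 with $\hat w_o=w_o$, using $h_\kappa(w_o)\le w_o$. Together with (2) and Lemma 1, this gives
$$(1-7\delta)\,c(\mathcal C\cap\mathcal G)\le\big(L(\ln(2n)+\Lambda)+O_\delta(\ln m+\Lambda)\big)LP+\frac1\delta\sum_{S\in\mathcal G}z_S.\tag{10}$$

For (b), the request sequence is fixed, so we may take $\mathcal G=\mathcal S\setminus\mathcal H$. Lemma 1 and (10) give
$$(1-7\delta)\,\mathbb E\,ALG\le(L\ln n+O_\delta(\ln m))LP.$$

For (c), take $\mathcal G=\mathcal S$ and run Algorithm 3.1 with the smaller potential. It has at most $n+m+1$ terms, each a product of polynomially many rationals of polynomial size, so the algorithm runs in polynomial time. Here $\Lambda=0$ and $\sum_Sz_S\le RT$. Thus (10) gives
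$$(1-7\delta)ALG\le(L\ln n+LR/\delta+O_\delta(\ln m))LP.$$

In both cases, let $\delta$ tend to 0 sufficiently slowly. □

## 5 Lower Bounds for the Leading Constant

We refine the product construction of Feige and Korman [11]. Their binary tree is replaced by a sliding window, which discards only a small fraction of the useful sets in each round.

We use the following theorem of Dinur and Steurer [8], which builds on Moshkovitz [15]. For every $\varepsilon>0$, it is NP-hard to approximate unweighted set cover within $(1-\varepsilon)\ln N$ on instances with $N$ elements and polynomially many sets.

**Theorem 3.** *Let $0<\varepsilon<1$. The following hold even with unit costs and unit requirements.*

*(a) There are set systems with arbitrarily large $m$ and $n$ on which every randomized algorithm has $\mathbb E\,ALG\ge(1-\varepsilon)\ln m\ln n\cdot LP$ for some nonempty request sequence.*

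*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm is $(1-\varepsilon)\ln m\ln n$-competitive for all sufficiently large $m$ and $n$.*

*Proof.* Take a set cover instance $(V,\mathcal F)$ with $|V|=N$ and $|\mathcal F|\le N^C$, where $C$ is constant. Let $\tau$ and $\tau^*$ be its integral and fractional optima. Fix a large integer $k$, and put
$$p=\lceil Ck^2\ln N\rceil,\qquad s=\lceil k\ln p\rceil.$$

First, we construct the online instance. Choose a family of *labels* $\mathcal L\subseteq[k]^p$ such that every word of $[k]^p$ differs in all coordinates from some label. Each word differs in all coordinates from a fraction $(1-1/k)^p$ of the words. The greedy algorithm is within a factor $1+\ln(k^p)$ of the fractional optimum [14], so it finds such a family with
$$(1-1/k)^{-p}\le|\mathcal L|\le(1+p\ln k)(1-1/k)^{-p}.$$
This takes time polynomial in $N$.

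For $1\le t\le p$, let $E_t=\{\max(1,t-s+1),\dots,t\}$. The elements are the triples $(v,t,\omega)$ with $v\in V$ and $\omega\in[k]^{E_t}$. The sets are the pairs $(F,l)\in\mathcal F\times\mathcal L$. The set $(F,l)$ contains $(v,t,\omega)$ if $v\in F$ and $l_i\ne\omega_i$ for all $i\in E_t$. Since $s=O(\log\log N)$ for fixed $k$ and $C$, for large $N$ we have
$$\ln n=(1+o(1))\ln N,\qquad\ln m\le(1+O(1/k))\,p/k.$$

The adversary draws $\sigma\in[k]^p$ uniformly. In round $t$ it requests $(v,t,\sigma|_{E_t})$ for all $v\in V$. A label that differs everywhere from $\sigma$ shows that $OPT\le\tau$ and $LP\le\tau^*$.

Second, we extract a cover from the algorithm. Call $(F,l)$ *active* in round $t$ if it has been bought by the end of that round and $l_i\ne\sigma_i$ for all $i\in E_t$. In every round, the first components of the active sets cover $V$.

A purchase in round $t'$ is independent of $\sigma_{t'+1},\dots,\sigma_p$. It is therefore active in round $t\ge t'$ with conditional probability at most $(1-1/k)^{\min(t-t',s)}$. Its expected number of active rounds is at most $k+p\exp(-s/k)\le k+1$. Hence the smallest of the $p$ covers has expected size at most
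$$\frac{k+1}{p}\,\mathbb E\,ALG\le(1+O(1/k))\frac{\mathbb E\,ALG}{\ln m}.\tag{11}$$

For (a), take $N$ random sets, with each incidence present independently with probability $1/k$. With probability tending to 1, all sets are nonempty and every element lies in at least $N/(k+1)$ sets, so $\tau^*\le k+1$. A fixed choice of $\lfloor(k-2)\ln N\rfloor$ sets covers $V$ with probability at most $\exp(-N^{1/(k-1)})$. By a union bound, some instance has both $\tau^*\le k+1$ and $\tau\ge(k-2)\ln N$. Now (11) gives
$$\mathbb E\,ALG\ge(1-O(1/k))\ln m\ln n\cdot\tau^*.$$
Some fixed $\sigma$ attains this bound, and (a) follows for large $k$.

For (b), suppose such an algorithm exists, and choose $k$ large in terms of $\varepsilon$. By (11), for large $N$ we obtain in polynomial time a cover of expected size at most $(1-\varepsilon/2)\tau\ln N$. By Markov's inequality and repetition, we find one of size at most $(1-\varepsilon/4)\tau\ln N$ with high probability. The theorem of Dinur and Steurer then implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

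## 6 Conclusion

On a known set system, online weighted set multi-cover has a deterministic $O(\log d\log n)$-competitive algorithm for all costs and requirements. Its leading constant is at most 2. For unit costs the constant is 1, which is optimal against the fractional optimum.

Three questions remain open. Can Theorem 1 be achieved deterministically in polynomial time? Can its constant be lowered to 1 for all costs? Can an algorithm with unlimited computation have a constant below 1 against the integral optimum?
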